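# A Sharp Per-Model Price for Prediction Error in Stochastic LLM Routing with Service Level Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

MESS+ routes requests across a zoo of $M$ language models under a service level agreement (SLA). Its cost guarantee contains a term $\mathcal O(MF_{\min})$, the summed loss of its satisfaction predictor, which does not vanish as the number of requests $T$ grows. We study how far this term can be reduced.

Assume i.i.d. requests, a fixed predictor, and a known fallback rule that exceeds the SLA by a constant. We give a router that meets the SLA in expectation and costs at most $\tilde{\mathcal O}(M/\sqrt T)$ more than any policy that exceeds the SLA by $\sum_m\Phi(p_m,\varepsilon_m)$. Here $p_m$ is the policy's traffic share for model $m$, and $\varepsilon_m$ is the predictor's unknown loss on that model. Unused models contribute nothing. We compute $\Phi$ exactly for cross-entropy and squared loss.

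We then prove that no router can guarantee a smaller margin, for every profile of shares and losses in which the imperfectly predicted models carry at most half of the traffic, and for a range of SLA levels that includes $1/2$. Finally, MESS+ can pay $\Omega(M)$ times the optimum with individually calibrated predictions, and matching our guarantee with a frozen predictor requires $\Omega(M)$ bits of state.

## 1 Introduction

A provider with many large language models (LLMs) wants to satisfy a contracted fraction $\alpha$ of requests as cheaply as possible. Woisetschläger, Zhang, Wang and Jacobsen [1] address this problem with MESS+. It predicts each model's chance of success and weighs these predictions against cost through one virtual queue. Their Theorem 2 bounds the gap to the optimal cost by

$$\mathcal O\big(M/T^{1/4}+1/V+MF_{\min}\big),$$

where $V$ is a tuning parameter and $F_{\min}$ is the best attainable regularized cross-entropy, averaged over models. Time and tuning remove the first two terms. The third raises three concerns.

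**It charges for models that nobody needs.** Adding a useless, unpredictable model weakens the guarantee, although the optimum does not change.

**It charges for noise.** If satisfaction is random given the request, even the true probabilities have large cross-entropy.

**It does not protect against simple baselines.** The bound allows the router to lose to a single model. In Table 2 of [1], the 8B model alone meets the SLA more cheaply than MESS+ on seven of eight benchmarks.

These concerns lead to one question:

> *Given the predictor's loss on each model, how much must an online router give up?*

**Contributions.** We measure the answer as a *margin*: the extra satisfaction that a fully informed policy must deliver before a router can match its cost.

- For i.i.d. requests, a fixed predictor and a known fallback, a margin of $\sum_m\Phi(p_m,\varepsilon_m)$ suffices (Theorems 1 and 2). The router queries one model per request and knows neither the shares nor the losses.
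- The same margin, including its constant, is necessary in the worst case whenever the imperfectly predicted models have total share $P\le1/2$ and $P\le\alpha\le1-P$ (Theorem 3).
- For cross-entropy, the margin is at most $1/(4\ln2)$ times the summed loss of the models in use. A version for excess cross-entropy removes the charge for noise (Proposition 1).
- With a frozen predictor, neither MESS+ nor any other rule that remembers only its queue attains this guarantee (Theorems 4 and 5).

| Approach | Non-vanishing error term | Models charged | SLA |
|---|---|---|---|
| MESS+ [1] | $\mathcal O(MF_{\min})$ | all | yes |
| Primal-dual GLM-UCB [2] | none, assuming a correct logistic model | – | yes |
| Reverse auction [4] | largest second-moment error | all | no |
| Misspecified bandits [6, 7] | $\sqrt M$ times a root-mean-square error | all | no |
| **This paper** | $\sum_m\Phi(p_m,\varepsilon_m)$ | those the comparator uses | yes |

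**Related Work.** Later SLA routers assume a well-specified model [2] or treat misspecification through a uniform error bound [3]. Plug-in routing has also been analyzed under uniform error bounds [5], which use stronger information than average losses. We know the SLARouter method only from its description in [2] and do not compare with its theorems. Foster et al. [6] and Krishnamurthy et al. [7] adapt to unknown misspecification. Unlike us, they also learn the regressor from bandit feedback, but their error measures range over all actions. Bounds that involve only the comparator's actions are familiar from offline pessimism [8], which needs valid error bounds as input.

Our router borrows several ideas. Oesterheld, Demski and Conitzer [9] select actions by an auction among hypotheses whose wealth tracks their record. Correcting a forecast so that decisions can rely on it is the theme of decision calibration [10, 11] and is related to calibeating [12]. We also use importance-weighted exponential updates [13] and standard drift arguments [14, 15]. What we add is the function $\Phi$, the bidding rule derived from it, and the proof that its sum over models is both attainable and necessary.

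## 2 Routing by a Market

### 2.1 Problem Formulation

Request $x_t$ arrives with known costs $E_m(x_t)$, scaled to lie in a fixed interval of length one. The router picks a model $m_t$ and observes only its satisfaction $s_t:=s_{m_t,t}\in\{0,1\}$. Write $r_m(x)=\Pr\{s_{m,t}=1\mid x_t=x\}$. The router has an arbitrary fixed predictor $\hat s_m(x)\in[0,1]$. Its performance is

$$\bar C_T=\frac1T\sum_{t=1}^T\mathbb E[E_{m_t}(x_t)],\qquad \bar S_T=\frac1T\sum_{t=1}^T\mathbb E[s_t].$$

As in [1], the SLA is $\bar S_T\ge\alpha$.

**Policies.** A *policy* $\pi$ is a finite mixture of maps from requests to models, chosen with full knowledge of $r$. It has expected cost $C(\pi)$, expected satisfaction $S(\pi)$, and traffic shares $p_m(\pi)$. The benchmark of [1] is $E^{\rm OPT}=\inf\{C(\pi):S(\pi)\ge\alpha\}$.

**Losses.** A *loss* is a lower semicontinuous function $\ell:[0,1]^2\to[0,\infty]$ with

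$$\ell(r,y)=\ell(1-r,1-y),\quad \ell(r,y)\ge(r-y)^2,\quad \ell(0,0)=0,\quad \ell(0,\tfrac12)\le1 .$$

The loss on model $m$ is $\varepsilon_m=\mathbb E\,\ell(r_m(x),\hat s_m(x))$. Let $h$ be the binary entropy in nats, and set $0\cdot\infty=0$. Three examples are:

- cross-entropy, $\ell_{\rm ce}=-r\ln y-(1-r)\ln(1-y)$, for which we write $F_m$ in place of $\varepsilon_m$;
- excess cross-entropy, $\ell_{\rm kl}=\ell_{\rm ce}-h(r)$;
- squared loss, $\ell_{\rm sq}=(r-y)^2$.

### 2.2 The Price of One Model

Suppose the predictor outputs $y$ on a group of requests. The true success rate is $r_1$ on a hidden fraction $a$ of the group and $r_0\le r_1$ on the rest. Call $\tau=(a,r_0,r_1,y)\in[0,1]^4$ a *split*, and define

$$u=(1-a)r_0+ar_1,\qquad D=a(r_1-u)=a(1-a)(r_1-r_0),$$
$$J=(1-a)\ell(r_0,y)+a\ell(r_1,y).$$

Thus $D$ is the satisfaction gained by knowing the hidden fraction, and $J$ is the predictor's loss. A *lottery* is a finitely supported distribution over splits. Set

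$$\Phi(p,\varepsilon)=\sup\{\mathbb E D:\ \text{lotteries with }\mathbb Ea=p,\ \mathbb EJ\le\varepsilon\}.\tag{1}$$

The *margin* of a map is $\Gamma(\pi)=\sum_m\Phi(p_m(\pi),\varepsilon_m)$. The margin of a mixture is the average of its components' margins.

**Proposition 1.** *The function $\Phi$ is concave and symmetric under $p\mapsto1-p$. It is nondecreasing in $\varepsilon$, and in $p$ on $[0,1/2]$. Moreover,*

$$0\le\Phi(p,\varepsilon)\le\min\big\{p(1-p),\sqrt{p(1-p)\varepsilon}\big\}.\tag{2}$$

*(a) For squared loss, the upper bound in (2) is an equality.*

*(b) For excess cross-entropy, $\Phi(p,\varepsilon)\le\sqrt{p(1-p)\varepsilon/2}$. For fixed $p\in(0,1)$, the ratio of the two sides tends to one as $\varepsilon\to0$.*

*(c) For cross-entropy, $\Phi(p,F)\le F/(4\ln2)$. For $0<p\le1/2$,*

$$\Phi(p,F)=\begin{cases}F/(4\ln2),&F\le2p\ln2,\\ p(1-u),\ \text{ where } h(u)/u=F/p,&2p\ln2\le F\le h(p),\\ p(1-p),&F\ge h(p).\end{cases}$$

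### 2.3 Online Decision Making

The router uses a fallback map $\pi_0$ with $S(\pi_0)\ge\alpha+\gamma$. Let $N=\lceil\sqrt T\rceil$. Each model has $K=N(N^2+1)$ *bidders*, indexed by

$$j=(\theta,\beta)\in\{1/N,2/N,\dots,1\}\times\{0,1/N,\dots,N\}.$$

At prediction $y$ and price $c\ge0$, bidder $j$ demands

$$g_j(y,c)=\sup_{c<r\le1}\Big(1-\frac{\theta+\beta\ell(r,y)}{r-c}\Big)_+,\tag{3}$$

with $g_j=0$ for $c\ge1$. Each function under the supremum, extended by zero to $c\ge r$, is nonincreasing and $1/\theta$-Lipschitz in $c$. Hence so is $g_j$, and $0\le g_j\le1$.

**Algorithm 1 (Market Router).** Initialize $Q_1=\sqrt T+\gamma^{-1}\ln(6/\gamma^2)$ and all weights $w_{m,j}=1/K$. Let $\eta=\frac12\sqrt{\ln K/T}$ and $\lambda_t=Q_t/(\gamma\sqrt T)$. For each request:

1. If $Q_t\ge\sqrt T$, follow $\pi_0$. If $Q_t=0$, use a cheapest model. In both cases, go to step 5.
2. For a base price $\nu$, define
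$$c_m=\nu+\frac{E_m(x_t)-\min_kE_k(x_t)}{\lambda_t},\qquad d_m=\sum_jw_{m,j}\,g_j(\hat s_m(x_t),c_m).$$
Take the smallest $\nu\in[0,1]$ with $\sum_md_m\le1$.
3. Complete $d$ to a probability vector $\bar d$ by giving the missing mass to a cheapest model. Draw $m_t$ with probabilities $\mu_m=(1-M\eta)\bar d_m+\eta$.
4. Multiply each $w_{m,j}$ by $e^{\eta G_{m,j}}$, where
$$G_{m,j}=\gamma\lambda_t\,g_j(\hat s_m(x_t),c_m)\,(s_t-c_m)\,\mathbf 1\{m_t=m\}/\mu_m .$$
5. Set $Q_{t+1}=\max\{0,Q_t+\alpha-s_t\}$.

Rounds that reach step 2 are *market rounds*. By continuity, mass is missing in step 3 only if $\nu=0$. The router stores $\mathcal O(MT^{3/2})$ weights. We assume that the one-dimensional problems in (3) and step 2 are solved exactly.

**Key Insight.** A model receives traffic when its bidders bet that it will succeed more often than its price. Bidders who lose their bets lose their weight, so a badly predicted model does limited damage. Its predictor's loss matters only if the comparator uses that model.

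## 3 Performance Analysis

All proofs are in the appendix.

**Assumption 1.** The tuples $(x_t,s_{1,t},\dots,s_{M,t})$ are i.i.d.

**Assumption 2.** The router knows $\gamma\in(0,1]$ and a map $\pi_0$ with $S(\pi_0)\ge\alpha+\gamma$.

One sufficiently strong model provides such a fallback. Under Assumption 1 of [1], so does the model with the highest prediction. Theorems 1 and 2 and Corollary 1 use both assumptions and require

$$T\ge\max\{M^2\ln K,\ \gamma^{-2}\ln^2(6/\gamma^2)\}.$$

### 3.1 Constraint Satisfaction

**Theorem 1.** *Algorithm 1 satisfies $\bar S_t\ge\alpha$ for every $t\le T$.*

The queue starts high enough that its expectation never exceeds its initial value.

### 3.2 Cost Optimality

**Theorem 2.** *For every loss, predictor and policy $\pi$, Algorithm 1 run with that loss satisfies*

$$\bar C_T\le C(\pi)+\frac{\big(\alpha+\Gamma(\pi)-S(\pi)\big)_+}{\gamma}+\delta_T,\qquad \delta_T:=\frac{10M}{\gamma}\sqrt{\frac{\ln K}{T}}.$$

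*In particular, $\bar C_T\le C(\pi)+\delta_T$ whenever $S(\pi)\ge\alpha+\Gamma(\pi)$.*

The proof turns each supporting plane of $\Phi$ into a bidder. Whatever the comparator gains from model $m$ beyond $\Phi(p_m,\varepsilon_m)$ is profit available to that bidder. The weight update captures this profit.

**Corollary 1.** *Let $S(\pi)\ge\alpha$, and let $\pi$ have shares $p_m$. Then $\bar C_T-C(\pi)-\delta_T$ is at most*

$$\frac1{4\gamma\ln2}\sum_{m:\,p_m>0}F_m\quad\text{for }\ell_{\rm ce},\qquad\qquad \frac1\gamma\sum_m\sqrt{\frac{p_m(1-p_m)\varepsilon_m}2}\quad\text{for }\ell_{\rm kl}.$$

*For any loss, it is at most zero if $\pi$ is a single model or a request-independent mixture of models.*

This follows from Proposition 1, using concavity for mixtures and $\Phi(0,\cdot)=\Phi(1,\cdot)=0$. The three bounds answer the three concerns of the introduction.

**Training the Predictor.** Assumption 3 of [1] requires a smooth Polyak–Łojasiewicz training loss and unbiased stochastic gradients of bounded variance. Under it, $k$ SGD steps on fully labeled requests give expected loss $F_{\min}+\mathcal O(1/k)$ [1, Lemma A.1]. Query all models on the first $\lceil\sqrt T\rceil$ requests, deliver the best response, and then freeze the predictor. If Assumption 2 then holds with a fixed $\gamma$, the SLA is met and the gap to $E^{\rm OPT}$ is at most

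$$\frac{MF_{\min}}{4\gamma\ln2}+\mathcal O\big(M\sqrt{\ln T/T}\big).$$

If each model has its own head satisfying that assumption, $MF_{\min}$ becomes the sum of the minimum losses of the models used by an optimal policy.

### 3.3 Lower Bound

The lower bound covers stronger routers. They may query several models adaptively on one request, pay for each, and deliver any of the responses.

**Theorem 3.** *Fix a loss and pairs $(p_m,\varepsilon_m)_{m\le n}$ with $P:=\sum_mp_m\in(0,1/2]$. Let $\alpha\in[P,1-P]$ and $\Gamma=\sum_m\Phi(p_m,\varepsilon_m)$. For every $T$ and $\delta>0$, there are a number $\Gamma'\in[\Gamma-\delta,\Gamma]$ and a family of instances with $n+2$ models that satisfy Assumptions 1 and 2. The instances share their request distribution, costs and predictor, and have these properties.*

1. *Model $m\le n$ has loss at most $\varepsilon_m$. The other two models have zero loss.*
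2. *For each $z\in[0,\Gamma']$, every instance has a policy with $p_m(\pi)\le p_m$ for $m\le n$, satisfaction $\alpha+z$, and cost $1+\alpha+z-\Gamma'$.*
3. *Every router has $\bar C_T\ge1+\bar S_T-\delta$ on some instance.*

Thus a router that meets the SLA throughout the family pays at least $E^{\rm OPT}+\Gamma-2\delta$ on some instance. There it also costs more than the policies in item 2 with $z<\Gamma-2\delta$. Conversely, Theorem 2 matches every policy with such a profile and $z\ge\Gamma$, up to $\delta_T$. **The worst-case margin for these profiles is therefore exactly $\Gamma$.**

For example, take cross-entropy with $p_m=1/(2n)$ and $F_m\le(\ln2)/n$. The margin is then $\sum_mF_m/(4\ln2)$, so this constant is optimal.

The construction packs near-optimal lotteries for all models into one request stream. It then sets costs so that all models look equally attractive to a router that cannot see the hidden fractions.

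## 4 Examples

The next two results show that the improvement requires a different algorithm. Both use cross-entropy.

**Unused Models Can Harm MESS+.** Outside its exploration rounds, MESS+ minimizes $VE_m-Q_t\hat s_m$. In exploration rounds it pays for every model.

**Theorem 4.** *For each $n\ge4$, there is an instance with $M=n+3$, $\alpha=2/3$ and a fixed predictor that satisfies our assumptions and those of [1], such that:*

- *every prediction is calibrated, $\mathbb E[s_{m,t}\mid\hat s_m]=\hat s_m$, and $F_m\le(1+\ln n)/(3n)$;*
- *$E^{\rm OPT}=2/(3n)$ is attained by a policy of margin zero;*
- *MESS+ has $\bar C_T\ge\frac16-\frac12(\alpha-\bar S_T)$ for every $T$, $V>0$ and exploration schedule.*

If its SLA violation vanishes, MESS+ pays asymptotically at least $n/4$ times the optimum, while Algorithm 1 converges to the optimum. This does not contradict [1], since $MF_{\min}$ is not small here.

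**One Queue Is Not Enough.** A *$b$-bit router* queries one model per request. Its choice depends only on $t$, the current request with its costs and frozen predictions, fresh randomness, and a state with at most $2^b$ values.

**Theorem 5.** *For each $n\ge2$, there is a family of instances with $M=2n+1$, $\alpha=3/4$ and $\gamma=1/4$ that satisfy Assumptions 1 and 2. Each has a zero-cost policy with $S(\pi)\ge\alpha+\Gamma(\pi)$. Every $b$-bit router has, on some instance,*

$$\bar C_T\ge\tfrac12-2(\alpha-\bar S_T)-\sqrt{2b\ln2/n}.$$

The queue of MESS+ always equals $k\alpha-k'$ for integers $0\le k,k'\le T$, so it holds at most $2\log_2(T+1)$ bits. Take $T=n^3$ and $n\to\infty$. Algorithm 1 has cost $o(1)$. Any router that remembers only this queue and meets the SLA on the family has worst-case cost at least $1/2-o(1)$.

## 5 Conclusion

With i.i.d. requests, a fixed predictor and a known fallback, the price of prediction error splits into one explicit term for each model that the comparator uses. This sum is exact when the imperfectly predicted models carry a share $P\le1/2$ of the traffic and $P\le\alpha\le1-P$.

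Several limits remain. Exactness concerns the margin, and its conversion into cost by the factor $1/\gamma$ may be loose. The lower bound is a worst case over request spaces that grow with $T$, and additional structure can permit more. We do not claim that $\delta_T$ is optimal. The SLA holds in expectation, and we have not evaluated the router empirically.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Splits with $r_0=r_1=y=0$ show that (1) is feasible and that $\Phi\ge0$. Mixing lotteries gives concavity. The *reflection*

$$(a,r_0,r_1,y)\mapsto(1-a,1-r_1,1-r_0,1-y)$$

preserves $D$ and $J$, which gives symmetry. Monotonicity in $\varepsilon$ is immediate, and monotonicity in $p$ follows from concavity and symmetry.

We have $D\le a(1-a)$ and $\mathbb E[a(1-a)]\le p(1-p)$. Since $\ell\ge\ell_{\rm sq}$, we also have $J\ge a(1-a)(r_1-r_0)^2$, so $D\le\sqrt{a(1-a)J}$. Cauchy–Schwarz gives (2).

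**(a)** Use one split with $a=p\in(0,1)$, $y=u$ and $r_1-r_0=\min\{1,\sqrt{\varepsilon/(p(1-p))}\}$.

**(b)** Pinsker's inequality gives $\ell_{\rm kl}\ge2\ell_{\rm sq}$ and hence the upper bound. The split $(p,\frac12-p\Delta,\frac12+(1-p)\Delta,\frac12)$ has $D=p(1-p)\Delta$ and $J=2p(1-p)\Delta^2(1+o(1))$ as $\Delta\to0$. This gives the limit.

**(c)** We first show that

$$\Phi(p,F)=\sup\{\mathbb E[U(1-U)]:\ \mathbb EU=p,\ \mathbb Eh(U)\le F\},\tag{4}$$

where $U\in[0,1]$ is finitely supported. The splits $(U,0,1,U)$ give "$\ge$".

Conversely, every split has $J\ge h(u)$ and $D\le\min\{a,u\}-au$. If $a=u$, let $U=u$. If $a<u$, let $U=u$ with probability $a/u$ and $U=0$ otherwise. If $a>u$, let $U=u$ with probability $(1-a)/(1-u)$ and $U=1$ otherwise. In each case $\mathbb EU=a$, $\mathbb Eh(U)\le J$ and $\mathbb E[U(1-U)]\ge D$. This proves (4).

Let $k(u)=h(u)/u$. Then

$$k'(u)=\frac{\ln(1-u)}{u^2},\qquad k''(u)=\frac{-2\ln(1-u)-u/(1-u)}{u^3}.$$

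So $k$ is decreasing, and it is convex on $(0,1/2]$. Its tangent at $1/2$ is $4\ln2\,(1-u)$. This gives the known inequality $h(u)\ge4\ln2\,u(1-u)$ on $[0,1/2]$, and by symmetry on $[0,1]$. Hence $\Phi\le F/(4\ln2)$.

Let $\kappa$ equal $k$ on $(0,1/2]$ and the tangent on $[1/2,1]$. It is convex, strictly decreasing, and at most $k$. Apply Jensen's inequality to the law of $U$ reweighted by $U/p$:

$$\kappa\big(\mathbb E[U^2]/p\big)\le\mathbb Eh(U)/p\le F/p .$$

Therefore $\mathbb E[U(1-U)]\le p\,(1-\kappa^{-1}(F/p))$. Together with (2), this gives all three upper bounds.

For equality in the first case, put mass $F/\ln2$ at $1/2$ and divide the rest between $0$ and $1$ to obtain mean $p$. In the second case, put mass $p/u$ at $u$ and the rest at $0$. In the third, take $U\equiv p$. ∎

### A.2 Proof of Theorem 1

Let $Y_t=e^{\gamma(Q_t-\sqrt T)}$, and let $\mathbb E_t$ condition on the history before request $t$.

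If $Q_t\ge\sqrt T$, the queue update is not truncated and $\mathbb E_ts_t\ge\alpha+\gamma$. Hoeffding's lemma gives

$$\mathbb E_tY_{t+1}\le e^{-7\gamma^2/8}Y_t\le(1-\gamma^2/2)Y_t.$$

Otherwise $Y_{t+1}\le e^\gamma\le3$. Hence $\mathbb EY_{t+1}\le(1-\gamma^2/2)\mathbb EY_t+3$.

Since $Y_1=6/\gamma^2$, induction gives $\mathbb EY_t\le Y_1$ for all $t$, and Jensen's inequality gives $\mathbb EQ_t\le Q_1$. Finally, $Q_{t+1}\ge Q_1+\sum_{i\le t}(\alpha-s_i)$. Taking expectations proves the claim. ∎

### A.3 Proof of Theorem 2

We use three lemmas. The first selects a bidder for each model.

**Lemma A.1.** *For all $p\in[0,1]$ and $\varepsilon\in[0,\infty]$, there are a bidder $(\theta,\beta)$ and a number $\theta_0\ge0$ such that*

$$D\le\theta a+\theta_0(1-a)+\beta J\quad\text{for every split},\tag{5}$$
$$\theta p+\theta_0(1-p)+\beta\varepsilon\le\Phi(p,\varepsilon)+3/\sqrt T.\tag{6}$$

*Proof.* Suppose $p\in\{0,1\}$ or $\varepsilon\ge1$. Then $\Phi(p,\varepsilon)=p(1-p)$, by (2) and the split $(p,0,1,\frac12)$. Every split satisfies

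$$D\le a(1-a)\le(1-p)^2a+p^2(1-a).$$

Take $\beta=0$ and $\theta_0=p^2$. Obtain $\theta$ by rounding $(1-p)^2$ up to a positive multiple of $1/N$.

Otherwise let $\varepsilon'=\varepsilon+1/T$. The concave function $\Phi$ has an affine majorant

$$(a,J)\mapsto\theta a+\theta_0(1-a)+\beta J$$

on $[0,1]\times[0,\infty)$ that touches it at the interior point $(p,\varepsilon')$. All three coefficients are nonnegative because $\Phi\ge0$. Equality at $(p,\varepsilon')$ and (2) give $\theta\le1$ and $\beta\le1/(2\sqrt{\varepsilon'})\le N$.

Round $\theta$ and $\beta$ up to positive multiples of $1/N$. For finite $J$, (5) follows from $D\le\Phi(a,J)$. For infinite $J$ it is trivial. Rounding adds at most $2/N$ to the left side of (6). Concavity and (2) give

$$\Phi(p,\varepsilon')\le\Phi(p,\varepsilon)+\Phi(p,1/T)\le\Phi(p,\varepsilon)+1/(2\sqrt T),$$

which proves (6). ∎

The second lemma converts (5) into an inequality for a single request at an arbitrary price.

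**Lemma A.2.** *Suppose $j=(\theta,\beta)$ and $\theta_0\ge0$ satisfy (5). For all $r,y\in[0,1]$, $c\ge0$ and $i\in\{0,1\}$,*

$$(i-g_j(y,c))(r-c)\le\theta i+\theta_0(1-i)+\beta\ell(r,y).$$

*Proof.* For $i=1$, the claim is trivial if $r\le c$ and follows from (3) if $r>c$.

For $i=0$, we may assume that $r<c<1$ and that $A_0:=\theta_0+\beta\ell(r,y)$ is finite. Take any $r_1\in(c,1]$ for which $A_1:=\theta+\beta\ell(r_1,y)$ is finite. The split $(a,r,r_1,y)$ with $a=(c-r)/(r_1-r)$ has

$$D=a(r_1-c)=(1-a)(c-r)>0.$$

Inequality (5) reads $D\le aA_1+(1-a)A_0$. Dividing by $D$ gives

$$1-\frac{A_1}{r_1-c}\le\frac{A_0}{c-r}.$$

Taking positive parts and the supremum over $r_1$ yields $g_j(y,c)(c-r)\le A_0$. ∎

**Lemma A.3.** *Fix one bidder $j(m)$ for each model. On market rounds, write $g^*_m=g_{j(m)}(\hat s_m(x_t),c_m)$ and*

$$X_t=\gamma\lambda_t\sum_m(g^*_m-d_m)(r_m(x_t)-c_m).$$

*Set $X_t=0$ on other rounds. Then $\sum_t\mathbb EX_t\le M\ln K/\eta+2\eta MT$.*

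*Proof.* Set $G_{m,j}=0$ outside market rounds. On market rounds, $\gamma\lambda_t<1$ and $\mu_m\ge\eta$, and positive demand implies $|s_t-c_m|\le1$. Hence $|\eta G_{m,j}|\le1$. The total weight $W_t$, which starts at $W_1=M$, therefore satisfies

$$W_{t+1}-W_t\le\eta\sum_{m,j}w_{m,j}G_{m,j}+\eta^2\sum_{m,j}w_{m,j}G_{m,j}^2 .$$

Let $w^*_m$ be the final weight of bidder $j(m)$ of model $m$. Since $\ln w\le w-1$,

$$\eta\sum_t\sum_mG_{m,j(m)}=\sum_m\ln(Kw^*_m)\le M\ln K+W_{T+1}-W_1 .$$

Condition on the history and $x_t$. The expectation of $\sum_mG_{m,j(m)}-\sum_{m,j}w_{m,j}G_{m,j}$ is $X_t$. On market rounds, the expectation of $\sum_{m,j}w_{m,j}G_{m,j}^2$ is at most $\sum_md_m/\mu_m\le2M$, because $M\eta\le1/2$. Combining the two displays proves the lemma. ∎

*Proof of Theorem 2.* First let $\pi$ be a map. Choose $j(m)$ by Lemma A.1 for $(p_m(\pi),\varepsilon_m)$, and define

$$L_t=E_{m_t}(x_t)+\lambda_t(\alpha-s_t).$$

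If $Q_t=0$, the cheapest model gives $\mathbb E_tL_t\le C(\pi)$. If $Q_t\ge\sqrt T$, then $\lambda_t\gamma\ge1$, so $\mathbb E_tL_t\le C(\pi_0)-1\le C(\pi)$.

On a market round, omit the argument $x_t$. Let $i_m=\mathbf 1\{\pi(x_t)=m\}$ and $v_m=\lambda_tr_m-E_m$. The quantity $v_m-\lambda_t(r_m-c_m)$ does not depend on $m$. Any mass added in step 3 goes to a model with $c_m=0$, for which $r_m-c_m\ge0$. Thus

$$\sum_m(i_m-\bar d_m)v_m\le\lambda_t\sum_m(i_m-d_m)(r_m-c_m)=\lambda_t\sum_m(i_m-g^*_m)(r_m-c_m)+\frac{X_t}\gamma .$$

By Lemma A.2 and (6),

$$\mathbb E_t\sum_m(i_m-g^*_m)(r_m-c_m)\le\Gamma(\pi)+3M/\sqrt T.$$

The values $v_m$ lie in an interval of length $\lambda_t+1\le2/\gamma$. Replacing $\bar d$ by $\mu$ therefore loses at most $2M\eta/\gamma$. Consequently, on market rounds,

$$\mathbb E_tL_t\le C(\pi)+\lambda_t\big(\alpha+\Gamma(\pi)-S(\pi)\big)+\frac{3M/\sqrt T+2M\eta+\mathbb E_tX_t}\gamma .$$

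Let $\Lambda\in[0,T/\gamma]$ be the expected sum of $\lambda_t$ over market rounds. Summing over all rounds and applying Lemma A.3 gives

$$\sum_t\mathbb EL_t\le TC(\pi)+\Lambda\big(\alpha+\Gamma(\pi)-S(\pi)\big)+\frac{3M\sqrt T+4M\sqrt{T\ln K}}\gamma .\tag{7}$$

Since $\Lambda$ does not depend on $\pi$, averaging extends (7) to mixtures.

Finally, $Q_{t+1}^2\le Q_t^2+2Q_t(\alpha-s_t)+1$ and $Q_1\le2\sqrt T$. Telescoping gives

$$\sum_t\lambda_t(\alpha-s_t)\ge-\frac{Q_1^2+T}{2\gamma\sqrt T}\ge-\frac{5\sqrt T}{2\gamma}.$$

Insert this in (7), divide by $T$, and use $\ln K\ge1$. ∎

### A.4 Proof of Theorem 3

**Packing the lotteries.** For each $m\le n$, choose a lottery $\tau_m=(a_m,r_{0,m},r_{1,m},y_m)$ that is feasible in (1) and within $\delta/n$ of the supremum. Let $\Gamma'=\sum_m\mathbb ED_m$. Reflect every split with $a_m>1/2$. This preserves $D_m$ and $J_m$, and ensures $a_m\le1/2$ and $\mathbb Ea_m\le p_m$.

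We couple the lotteries so that $\sum_ma_m\le1$ always. Suppose two finitely supported variables each take values in an interval of length $1/2$. Realize one as a nondecreasing and the other as a nonincreasing function of the same uniform variable. Their increments have opposite signs, so their sum also takes values in an interval of length $1/2$.

Apply this coupling inductively to $a_1+\dots+a_{m-1}$ and $a_m$. The final sum has mean at most $1/2$, so its maximum is at most one. Let $\omega=(\tau_1,\dots,\tau_n)$ have this joint law. For each $\omega$, choose disjoint intervals $I_m(\omega)\subseteq[0,1)$ of lengths $a_m$.

**The instances.** Let $R=\lceil T/\delta\rceil$. A request is $x=(\omega,i,v)$ with independent coordinates, where $i$ is uniform on $\{1,\dots,R\}$ and $v$ is uniform on $[0,1)$. An instance is indexed by a key $k\in[0,1)^R$. Put $\zeta=v+k_i\bmod1$. For $m\le n$, define

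$$r_m(x)=\begin{cases}r_{1,m},&\zeta\in I_m(\omega),\\ r_{0,m},&\text{otherwise},\end{cases}\qquad\hat s_m(x)=y_m,\qquad E_m(x)=1+u_m .$$

Model $n+1$ has $r=\hat s=0$ and cost $1$. Model $n+2$ has $r=\hat s=1$ and cost $2$, and serves as the fallback. Labels are independent given $x$.

For every key, $\zeta$ is uniform and independent of $\omega$. Hence model $m\le n$ has loss $\mathbb EJ_m\le\varepsilon_m$, which proves item 1.

**The policies.** Use model $m$ when $\zeta\in I_m(\omega)$. On the remaining requests, use model $n+2$ with probability $\xi$ and model $n+1$ otherwise. Let

$$P'=\sum_m\mathbb Ea_m,\qquad\sigma=\sum_m\mathbb E[a_mr_{1,m}],$$

so that $\Gamma'\le\sigma\le P'\le P$. Since $a_mu_m=a_mr_{1,m}-D_m$,

$$S(\pi)=\sigma+\xi(1-P'),\qquad C(\pi)=1+S(\pi)-\Gamma'.$$

We have $\sigma\le\alpha$ and $\sigma+1-P'\ge\Gamma'+\alpha$. Varying $\xi$ proves item 2.

**Any router.** We use a standard no-free-lunch argument and draw the key uniformly. With probability at least $1-T/R$, the index $i$ of request $t$ has not appeared before. In that case, $\zeta$ is uniform given the history and the request. Whichever model is queried first, its expected cost minus satisfaction equals one.

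A further query costs at least one and raises the delivered satisfaction by at most one, so it cannot lower this difference. On a repeated index, the difference is still nonnegative. The average of $\bar C_T-\bar S_T$ over keys is therefore at least $1-\delta$, and some key satisfies item 3. ∎

### A.5 Proof of Theorem 4

A request is *trivial*, *easy* or *hard*, each with probability $1/3$. It also carries an independent uniform index $i\in\{1,\dots,n\}$. Three models are predicted exactly:

- a small model of cost $0$, which satisfies only trivial requests;
- a medium model of cost $2/n$, which satisfies only trivial and easy requests;
- a large model of cost $1$, which satisfies all requests.

There are also $n$ decoys of cost $0$. On a trivial request, all decoys except the $i$th are *flagged* and succeed. On an easy request, only the $i$th is flagged, and it fails. On a hard request, none is flagged. Unflagged decoys fail. A decoy's prediction is $1-1/n$ when it is flagged and $0$ otherwise.

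Each decoy is flagged with probability $1/3$ and then succeeds with probability $1-1/n$. It is therefore calibrated, with $F_m=h(1/n)/3\le(1+\ln n)/(3n)$.

Every model predicted within $1/(2n)$ of the maximum succeeds surely, so Assumption 1 of [1] holds. Requests are i.i.d. Assumption 3 of [1] holds for a predictor that ignores its parameters, since the training loss is then a constant plus the quadratic regularizer.

Free responses satisfy only trivial requests. The SLA requires further mass $1/3$ at a price of at least $2/n$. Using the medium model on easy requests and the small model elsewhere is therefore optimal. This policy has margin zero.

Now consider MESS+ outside exploration, conditional on the past. It satisfies an easy request only if the medium model scores at least as well as the flagged decoy. This requires $2V/n\le Q_t/n$, that is, $Q_t\ge2V$. At such a queue length, it sends hard requests to the large model.

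Let $\chi$ be the probability that a hard request goes to the large model. Expected satisfaction is then at most $(1+2\chi)/3$, and expected cost is at least $\chi/3$. So expected cost is at least half the excess of expected satisfaction over $1/3$. The same holds in exploration rounds, which cost at least one. Averaging gives $\bar C_T\ge(\bar S_T-1/3)/2$. ∎

### A.6 Proof of Theorem 5

There are $n$ pairs of free models and one model of cost $1$. The latter always succeeds and is predicted exactly. A request is a uniform index $i\in\{1,\dots,n\}$. A hidden bit $k_i$ determines which member of pair $i$ satisfies request $i$, and all other free models fail on it. The predictor assigns $1-1/n$ to both members of pair $i$ and $0$ to the other free models.

The policy that picks the correct member has $S=1$ and $C=0$. By Proposition 1, its margin is at most $-\ln(1-1/n)/(4\ln2)\le1/4$.

We now use the standard information bound for the index problem. Draw $k$ uniformly, and let $Z_t$ be the router's state before request $t$. Independence of the bits gives

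$$\sum_iI(k_i;Z_t)\le I(k;Z_t)\le b\ln2.$$

By Pinsker's and Jensen's inequalities,

$$\frac1n\sum_i\mathbb E\Big|\Pr\{k_i=1\mid Z_t\}-\frac12\Big|\le\sqrt{\frac{b\ln2}{2n}} .$$

Request $t$ is independent of $(k,Z_t)$. If the router buys the expensive model with probability $\chi_t$, its expected satisfaction is therefore at most

$$\chi_t+\frac{1-\chi_t}2+\sqrt{\frac{b\ln2}{2n}}.$$

Its expected cost is $\chi_t$. Averaging over $t$ shows that some key has $\bar C_T\ge2\bar S_T-1-\sqrt{2b\ln2/n}$. With $\alpha=3/4$, this is the claim. ∎
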